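# Coverability and All-Policy Realizability Suffice for Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with a general function class, where the learner can only run policies from the initial state distribution. Coverability is known to allow sample-efficient exploration if the class is Bellman complete, if density ratios are realizable, or if the learner can reset to visited states. Whether value function realizability is enough by itself has remained open. We answer this question affirmatively for all-policy realizability. In fact, the class only has to approximate the effect of each action relative to a fixed reference action, and state values may be arbitrary. With coverability $C$, horizon $H$, and $F$ functions per step, our algorithm finds an $\varepsilon$-optimal policy in $\mathrm{poly}(C,H,1/\varepsilon)\log F$ episodes. The same algorithm needs no coverability when the class of differences has bounded eluder dimension, which extends a guarantee previously known for linear action-values. Both results concern sample complexity only. The analysis controls the error of each hypothesis by consistency tests that the hypotheses of later rounds have passed.

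## 1 Introduction

In applications such as advertising and adaptive treatment, a learner acts in a state space far too large to enumerate and must generalize through a function class. Guarantees for this task usually combine two conditions. A structural condition limits how much there is to explore, and a representation condition says what the class must contain. Coverability [XFB+23] is a simple and general structural condition. It asks that some unknown distribution dominate the state-action distributions of all policies, up to a factor $C$.

The representation condition needed under coverability is less well understood. The original result assumes Bellman completeness, so the class must contain the Bellman backup of each of its members, including the wrong ones. Adding a function to the class can destroy this property. Later work replaces completeness by realizability of density ratios [AFJ+24] or by a simulator that resets to visited states [MFR24]. These papers leave open whether realizable value functions suffice in the ordinary online protocol. Two obstacles stand in the way:

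- The squared Bellman error cannot in general be estimated without completeness or resets. One can test the error against a small family of functions, but such tests need not transfer to a new policy, even one that the data cover.
- Optimistic exploration plans with wrong hypotheses. Realizability says nothing about their backups.

We overcome both obstacles when the value functions of all policies are realizable. For linear features, this assumption is known to suffice online [WGS23]. For general classes it is known to fail offline, even with well-covered transition data [FKSX22]. Our contributions are as follows:

- **Learning under coverability.** For an arbitrary class, $\mathrm{poly}(C,H,1/\varepsilon)\log F$ episodes suffice. We use no completeness, density ratio model, simulator, or exploratory distribution.
- **Learning without coverability.** If the class of differences has eluder dimension $\widetilde O(d)$, the same algorithm needs $\widetilde O(\mathrm{poly}(d,H)\,\varepsilon^{-2}\log F)$ episodes.
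- **A model for effects only.** Both results require only a model for differences between action-values. The learner needs the total reward of each episode, but not the individual rewards.
- **Analysis technique.** We cut the regression target of each round into pieces, and show that the hypotheses of later rounds supply a fit for each piece. The parts left over sum to at most one at every state.

The algorithm is an exhaustive search, and the polynomials have high degree. We do not settle the variant in which only the optimal value function is realizable.

### 1.1 Related Work

**Coverability.** The paper [XFB+23] introduced coverability and showed that GOLF [JLM21] learns under it when the class is complete. With resets, realizability of $Q^*$ suffices [MFR24]. That paper also studies all-policy state-value realizability, under resets and the stronger condition of pushforward coverability. Policy search methods [KL02, BKNS03] work under all-policy realizability, but they must be given an exploratory distribution.

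**All-policy realizability.** The closest work is [WGS23], which answered a question of [DKWY20] by proving polynomial online sample complexity when every $Q^\pi$ is linear in known features. Computation in that model is studied in [Mha24, KZW26]. We use two ideas from [WGS23]. First, a function bounded by the range of the true action-values has a realizable backup; Lemma 3.2(2) is our version of this fact. Second, a guess of the range can be checked against data. Their measure of progress is an ellipsoid around the linear parameters, which has no counterpart for an arbitrary class. Lemma 3.4 takes its place. Guarantees based on the eluder dimension [RV13] of a value class, such as [WSY20, FYAY21, JLM21], assume closure under Bellman backups.

**Treatment effect models.** Modeling effects while leaving baselines free goes back to structural nested models and regret functions [Rob04, Mur03]. In one-step problems, [GTMK17, KWS18] remove the baseline by centering randomized actions, and [WHZ25] fits an effect model to inverse propensity weighted (IPW) outcomes of actively chosen treatments. We use this estimation device at each step. Our sign tests follow [Yat85], and related pairwise tests appear in [XJ21]. The outer loop follows the optimistic elimination scheme of [JKA+17].

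### 1.2 Notations

Write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For a measure $\mu$ on a finite set, $\mu(u)=\sum_x\mu(x)u(x)$. Inequalities between functions hold pointwise, and "within $\zeta$" refers to the supremum norm. For a class $\mathcal U$, let $\mathcal U-\mathcal U=\{u-u':u,u'\in\mathcal U\}$. A tilde on asymptotic notation hides factors polylogarithmic in $d$, $H$ and $1/\varepsilon$.

### 1.3 Organization

Section 2 gives the model and the theorems. Section 3 presents the algorithm and the main lemma, and Section 4 derives both theorems from it. Section 5 lists open questions. All lemmas are proved in the appendices.

## 2 Problem Formulation and Main Results

Table 1 compares our conditions with earlier ones.

**Table 1: Conditions for polynomial sample complexity**

| Result | Access | What must be realizable | Structure |
|---|---|---|---|
| [XFB+23] | online | backups of all members | coverability |
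| [AFJ+24] | online | $Q^*$ and density ratios | coverability |
| [MFR24] | resets | $Q^*$ | coverability |
| [WGS23] | online | $Q^\pi$ for all $\pi$ | linear class |
| Theorem 2.2 | online | action effects for all $\pi$ | coverability |
| Theorem 2.3 | online | action effects for all $\pi$ | eluder dimension of differences |

### 2.1 MDP Formulation

Consider a Markov decision process (MDP) with horizon $H$ and finite, arbitrarily large state and action sets $\mathcal S$ and $\mathcal A$. The initial distribution and the law of $(r_h,s_{h+1})$ given $(s_h,a_h)$ are unknown. Rewards are nonnegative and sum to at most one along any trajectory, started from any step and state. In each episode the learner runs a policy and observes the states, the actions, and the return $Y=\sum_h r_h$.

Policies are Markov and may be randomized. Let $Q_h^\pi$ and $V_h^\pi$ be the value functions, let $J(\pi)=\mathbb E_\pi Y$, and let $\mu_h^\pi$ be the law of $(s_h,a_h)$. A star refers to a policy $\pi^*$ that is optimal from every step and state. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^*-\varepsilon$.

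Fix any reference action $a_0$, and let $\pi^0$ always take it. The *effect* of action $a$ is
$$\Delta_h^\pi(s,a)=Q_h^\pi(s,a)-Q_h^\pi(s,a_0).$$
We write $\Delta^0_h$ and $V^0_h$ for the quantities of $\pi^0$.

The learner is given classes $\mathcal F_1,\dots,\mathcal F_H$ of functions $\mathcal S\times\mathcal A\to[-1,1]$ that vanish at $a_0$. Each class contains the zero function and has at most $F$ members, where $F\ge2$.

**Assumption 2.1 (All-policy realizability of effects).** For every policy $\pi$ and step $h$, the function $\Delta_h^\pi$ is within $\zeta$ of a member of $\mathcal F_h$.

Suppose a class of $[0,1]$-valued functions approximates every $Q_h^\pi$ within $\zeta/2$. Subtracting the value at $a_0$ from each member and adding the zero function then gives Assumption 2.1. An infinite class is handled by taking a $\zeta$-cover. Unlike completeness, the assumption survives any enlargement of the class.

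Some structural condition is still needed. A binary tree with one unknown rewarding leaf satisfies Assumption 2.1 with $\log F=O(H+\log(1/\zeta))$, yet it requires exponentially many episodes [KAL16].

### 2.2 Structural Conditions

A *hypothesis* is an element $f$ of $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Its greedy policy $\pi_f$ breaks ties by a fixed order in which $a_0$ comes first. Let $\Pi=\{\pi_f:f\in\mathcal F\}$.

The MDP has *coverability at most $C$* if
$$\sum_{s,a}\max_{\pi\in\Pi}\mu_h^\pi(s,a)\le C\qquad\text{for all }h. \tag{1}$$
Equivalently, there are distributions $\nu_h$ with $\mu_h^\pi\le C\nu_h$ for all $\pi\in\Pi$. The learner knows the bound $C$ but not these distributions.

The *eluder dimension* $\dim_E(\mathcal U,\beta)$ is the length of the longest sequence $x_1,\dots,x_p$ for which there are $\gamma\ge\beta$ and $W_1,\dots,W_p\in\mathcal U-\mathcal U$ with
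$$\sum_{i<k}W_k(x_i)^2\le\gamma^2\quad\text{and}\quad|W_k(x_k)|>\gamma\qquad\text{for all }k.$$
We apply it to the difference classes $\mathcal G_h=\mathcal F_h-\mathcal F_h$. Each $\mathcal G_h$ is symmetric and contains $\mathcal F_h$.

### 2.3 Main Results

Both theorems concern Algorithm 2, which has two parameters: a number of rounds $N$ and a tolerance $\eta$. Let $\varepsilon,\delta\in(0,1)$.

**Theorem 2.2 (Upper bound I).** Suppose the MDP has coverability at most $C$. Set $N=\lceil225H^4C/\varepsilon^2\rceil$ and $\eta=1/(4N^2)$, and let Assumption 2.1 hold with $\zeta\le\eta/4$. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal policy. It uses
$$O\!\left(C^6H^{26}\varepsilon^{-12}\log(F/\delta)\right)$$
episodes.

The following examples illustrate the theorem.

**Low-rank effects with unknown features.** Suppose the transition probabilities and mean rewards satisfy
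$$P_h(s'\mid s,a)=P_h(s'\mid s,a_0)+\langle\phi_h(s,a),\omega_h(s')\rangle,\qquad \bar r_h(s,a)=\bar r_h(s,a_0)+\langle\phi_h(s,a),\theta_h\rangle .$$
Here $\phi_h$ is an unknown member of a finite class $\Phi$ of maps into the unit ball of $\mathbb R^k$ that vanish at $a_0$, and $\|\theta_h\|+\sum_{s'}\|\omega_h(s')\|\le B$. The dynamics and rewards under $a_0$ are unrestricted, so the transition matrix can have full rank.

Every effect equals $\langle\phi_h,\theta\rangle$ for some $\|\theta\|\le B$. Hence we can take $\log F=O(1+\log|\Phi|+k\log(1+B/\zeta))$. The span of the state distributions gains at most $k$ dimensions per step, so its dimension is at most $kH$. A basis of maximal volume, chosen among these distributions, represents all the others with coefficients in $[-1,1]$. Thus $C\le kH|\mathcal A|$.

**Unmodeled regions.** Suppose a trajectory can fall into a closed set of states that pays no reward. All effects vanish there, so Assumption 2.1 does not restrict the dynamics inside that set. A wrong hypothesis may assign value to these states, and its backup need not lie in the class. Theorem 2.2 applies as long as (1) holds, and the learner does not have to know the set.

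The second theorem replaces coverability by a condition on the class.

**Theorem 2.3 (Upper bound II).** Fix an integer $q\ge0$. Suppose that $\dim_E(\mathcal G_h,\beta)\le d\log^q(e/\beta)$ for all $h$ and $\beta\in(0,1]$, where $d$ is a positive integer. There are parameters $N=\widetilde O(dH)$ and $\eta=\widetilde\Theta(\varepsilon/(d^3H^6))$ with the following property. If Assumption 2.1 holds with $\zeta\le\eta/4$, then with probability at least $1-\delta$ Algorithm 2 returns an $\varepsilon$-optimal policy, using
$$\widetilde O\!\left(d^8H^{16}\varepsilon^{-2}\log(F/\delta)\right)$$
episodes.

**Convex classes.** If $\mathcal F_h$ lies in a convex class $\mathcal U$, then $\mathcal G_h-\mathcal G_h\subseteq2(\mathcal U-\mathcal U)$. Therefore $\dim_E(\mathcal G_h,\beta)\le\dim_E(\mathcal U,\beta/2)$, and the ordinary eluder dimension suffices. This includes linear classes. For a nonconvex class, the condition on $\mathcal G_h$ can be stronger than the same condition on $\mathcal F_h$.

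## 3 Algorithm

### 3.1 Residuals and the IPW Estimator

For $u\in\mathcal F_t$, define two functions of the state:
$$m[u](s)=\max_a u(s,a),\qquad w[u](s)=\max_a|u(s,a)|.$$
Since $u$ vanishes at $a_0$, we have $0\le m[u]\le w[u]\le1$.

For $h<t$ and $g:\mathcal S\to\mathbb R$, let $P_{h,t}g(s,a)$ be the mean of $g(s_t)$ when $(s_h,a_h)=(s,a)$ and all later actions are $a_0$. Define the linear operator
$$D_{h,t}g(s,a)=P_{h,t}g(s,a)-P_{h,t}g(s,a_0).$$
If $0\le g\le c$, then $|D_{h,t}g|\le c$.

The *predicted value* and the *residuals* of a hypothesis $f$ are
$$v(f)=\mathbb E_{\pi^0}\Big[Y+\sum_{t=1}^H m[f_t](s_t)\Big],\qquad e_h^f=f_h-\Delta_h^0-\sum_{t>h}D_{t}^{(h)}m[f_t],$$
where $D_t^{(h)}=D_{h,t}$. The next lemma is a form of the performance difference identity [KL02].

**Lemma 3.1 (Value decomposition).** Every $f\in\mathcal F$ satisfies $|e_h^f|\le H+1$ for all $h$, and
$$v(f)-J(\pi_f)=\sum_{h=1}^H\mu_h^{\pi_f}(e_h^f).$$

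Fix $f^*\in\mathcal F$ such that each $f_h^*$ is within $\zeta$ of $\Delta_h^*$.

**Lemma 3.2 (The true hypothesis).** Under Assumption 2.1:

1. $|v(f^*)-J^*|\le H\zeta$, and $|e_h^{f^*}|\le2H\zeta$ for all $h$.
2. If $h<t$ and $0\le g\le w[f_t^*]$, then $D_{h,t}g$ is within $3\zeta$ of a member of $\mathcal G_h$.

Part 2 holds for every function $g$ below $w[f_t^*]$. In particular, it holds for functions built from wrong hypotheses.

For $\pi\in\Pi$, let $\pi^{(h)}$ follow $\pi$ through step $h$ and take $a_0$ afterwards. This policy is in $\Pi$, because each class contains zero. An *experiment for $\pi$ at step $h$* consists of $n$ independent episodes. In each episode we draw a fair sign $\xi$, run $\pi^{(h)}$ if $\xi=1$, and run $\pi^{(h-1)}$ otherwise. We record the trajectory and the pair $x=(s_h,\pi_h(s_h))$, which has law $\mu_h^\pi$.

For the outcome $Z=Y$, put $c_Z=\Delta_h^0$. For an outcome $Z=g(s_t)$ with $t>h$, put $c_Z=D_{h,t}g$. The sign is independent of the trajectory up to $s_h$, so the IPW estimator $2\xi Z$ satisfies
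$$\mathbb E[\,2\xi Z\mid x\,]=c_Z(x). \tag{2}$$

### 3.2 Base Algorithm

Let $L=4N$. We use three finite families:

- The *pieces* $\mathcal T_t$ are the functions
$$\min\Big\{w[u'],\ \big(m[u]-w[u^1]-\dots-w[u^L]\big)_+\Big\},\qquad u,u',u^1,\dots,u^L\in\mathcal F_t .$$
Shorter sums are included, since $0\in\mathcal F_t$. Taking $u'=u$ shows that the second argument of the minimum is itself a piece.
- The *outcomes* at step $h$ are $Y$ and all $g(s_t)$ with $t>h$ and $g\in\mathcal T_t$.
- The *tests* $\Psi_h$ are the functions $\operatorname{sign}(W)$ and $\mathbf 1[|W|\le H+1]$, where $W$ is a sum of at most $HL$ members of $\mathcal G_h$.

Note that $|\mathcal T_t|\le F^{L+2}$ and $|\Psi_h|\le2F^{2HL}$.

Let $\widehat{\mathbb E}_{i,h}$ be the empirical mean over the experiment of round $i$ at step $h$. In round $j$, we say that $u\in\mathcal G_h$ *fits* an outcome $Z$ at step $h$ if
$$\Big|\widehat{\mathbb E}_{i,h}\big[\psi(x)\,(2\xi Z-u(x))\big]\Big|\le2\eta\qquad\text{for all }i<j\text{ and }\psi\in\Psi_h .$$
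Thus one function must pass the tests on every earlier experiment separately.

> **Algorithm 1 (Plausibility test in round $j$).** Declare $f\in\mathcal F$ *plausible* if both conditions hold at every step $h$.
>
> **(P1)** For every $t>h$ and every $g\in\mathcal T_t$ with $g\le w[f_t]$, some member of $\mathcal G_h$ fits $g(s_t)$.
>
> **(P2)** Suppose each $m[f_t]$ with $t>h$ is written as a sum $\sum_l g_{t,l}$ of at most $L$ members of $\mathcal T_t$. For every such choice, there are a fit $u_Y$ of $Y$ and fits $u_{t,l}$ of $g_{t,l}(s_t)$ with
> $$\Big|f_h-u_Y-\sum_{t,l}u_{t,l}\Big|\le HL\eta .$$

Condition (P2) checks the residual of $f$, one piece at a time. Condition (P1) also makes $f$ supply fits for pieces that come from other hypotheses.

### 3.3 Master Algorithm

Set
$$n=\Big\lceil32\,\eta^{-2}\log\big(8NH^2F^{4HL}/\delta\big)\Big\rceil .$$

> **Algorithm 2 (Optimistic elimination).**
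>
> 1. Run $\pi^0$ for $n$ episodes. For each $f$, let $\widehat v(f)$ be the empirical mean of $Y+\sum_t m[f_t](s_t)$.
> 2. For $j=1,\dots,N$:
>    - Choose a plausible $f^j$ that maximizes $\widehat v$, or any hypothesis if none is plausible. Let $\pi_j$ be its greedy policy.
>    - Perform an experiment for $\pi_j$ at each step $h\in[H]$.
>    - Run $\pi_j$ for $n$ further episodes and record its mean return.
> 3. Output the policy $\widehat\pi\in\{\pi_1,\dots,\pi_N\}$ with the largest recorded mean return.

The number of episodes is
$$n\big(1+N(H+1)\big)=O\big(H^2N^2\eta^{-2}\log(F/\delta)\big). \tag{3}$$

We abbreviate $\mu_{j,h}=\mu_h^{\pi_j}$ and $e_h^j=e_h^{f^j}$.

**Lemma 3.3 (Validity of the tests).** Let Assumption 2.1 hold with $\zeta\le\eta/4$. With probability at least $1-\delta$, the following hold for every $j\in[N]$:

1. The hypothesis $f^*$ is plausible in round $j$. Hence so is $f^j$.
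2. If $u$ fits $Z$ at step $h$ in round $j$, then $|\mu_{i,h}(\psi\,(c_Z-u))|\le3\eta$ for all $i<j$ and $\psi\in\Psi_h$.
3. $J^*-J(\widehat\pi)\le7H\eta+\sum_h\mu_{j,h}(e_h^j)$.

From now on we work on this event. The rest of the analysis is deterministic.

### 3.4 "Borrowing Fits from Later Rounds"

By Lemma 3.3(3), it suffices to find one round whose residuals have small mean under that round's own policy. The hypothesis $f^j$ was never tested on the experiments of round $j$, but every later hypothesis was. By (P1), a later hypothesis $f^k$ supplies a fit that is valid on those experiments for each piece below $w[f_t^k]$.

We therefore cover as much of $m[f_t^j]$ as we can by such pieces. The *remainder* and its cost on the experiments of round $i$ are
$$\rho_t^j=\Big(m[f_t^j]-4\sum_{k=j+1}^N w[f_t^k]\Big)_+,\qquad b_{i,h}^j=\sum_{t>h}\mu_{i,h}\big(|D_{h,t}\rho_t^j|\big).$$
These quantities depend on later rounds and appear only in the analysis.

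**Lemma 3.4 (Borrowed fits).** For every round $j$ and step $h$, there are at most $HL$ functions $W_\kappa\in\mathcal G_h-\mathcal G_h$ such that $U_h^j=\sum_\kappa|W_\kappa|$ satisfies
$$\mu_{i,h}(U_h^j)\le6HL\eta+b_{i,h}^j\qquad\text{for all }i<j, \tag{4}$$
$$\mu_{j,h}(e_h^j)\le4HL\eta+b_{j,h}^j+\mu_{j,h}\big(\min\{H+1,U_h^j\}\big). \tag{5}$$

The residual itself may be large on old data and pass the tests only through cancellation. The lemma replaces it by a nonnegative function that, up to the remainder costs, has small mean on old data. Such a bound can be transferred to a new distribution.

## 4 Sample Complexity Analysis

### 4.1 Coverable MDPs

A large remainder at a state means that no later hypothesis predicts a comparable effect there. This cannot happen often.

**Lemma 4.1 (Total remainder).** Under (1), for all $i$ and $h$,
$$\sum_{j=1}^N b_{i,h}^j\le2H\qquad\text{and}\qquad\sum_{j=1}^N b_{j,h}^j\le2HC .$$

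We also use a version of the potential arguments in [XFB+23, AFJ+24].

**Lemma 4.2 (Change of measure).** Let $\mu_1,\dots,\mu_N$ be distributions on a finite set with $\sum_x\max_j\mu_j(x)\le C$. For all functions $0\le\varphi_j\le B$ and all $\alpha\in(0,1]$,
$$\sum_j\mu_j(\varphi_j)\le\frac{BC}{\alpha}+\alpha\sum_j\sum_{i<j}\mu_i(\varphi_j).$$

**Proof of Theorem 2.2.** The parameters satisfy $NL\eta=1$ and $1\le C\le N$. Fix $h$. By (4) and Lemma 4.1,
$$\sum_j\sum_{i<j}\mu_{i,h}(U_h^j)\le3N^2HL\eta+2HN=5HN .$$
Apply Lemma 4.2 with $\varphi_j=\min\{H+1,U_h^j\}$, $B=2H$ and $\alpha=\sqrt{C/N}$. This gives $\sum_j\mu_{j,h}(\varphi_j)\le7H\sqrt{CN}$. Summing (5) and using Lemma 4.1 again, we obtain
$$\sum_j\mu_{j,h}(e_h^j)\le4H+2HC+7H\sqrt{CN}\le13H\sqrt{CN}.$$
Averaging Lemma 3.3(3) over $j$ now yields
$$J^*-J(\widehat\pi)\le7H\eta+13H^2\sqrt{C/N}\le15H^2\sqrt{C/N}\le\varepsilon .$$
By (3), the number of episodes is $O(H^2N^6\log(F/\delta))$. ∎

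### 4.2 Classes of Bounded Eluder Dimension

Let $\eta=2^{2-R}$ for an integer $R\ge3$, and put $d_\eta=\max_h\dim_E(\mathcal G_h,\eta)$. The next two lemmas replace Lemmas 4.1 and 4.2.

**Lemma 4.3 (Few large remainders).** For each $t$, at most $2Rd_\eta$ rounds $j$ have $\max_s\rho_t^j(s)>\eta$.

**Lemma 4.4 (Eluder dimension for distributions).** Let $\beta\ge2\eta$. Suppose distributions $\mu_1,\dots,\mu_p$ and functions $W_1,\dots,W_p\in\mathcal G_h-\mathcal G_h$ satisfy
$$\mu_j(|W_j|)\ge\beta\quad\text{and}\quad\sum_{i<j}\mu_i(|W_j|)\le\frac{\beta}{4R}\qquad\text{for all }j .$$
Then $p\le4Rd_\eta$.

**Proof of Theorem 2.3.** Put $N=7HdR^{q+1}$ and $\eta=2^{2-R}$, where $R\ge3$ is the least integer for which $512RH^3N^3\eta\le\varepsilon$. Then $R=O(\log(2dH/\varepsilon))$, and minimality gives $\eta\ge\varepsilon/(1024RH^3N^3)$. Since $\log(e/\eta)\le R$, we have $d_\eta\le dR^q$.

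Discard every round in which some remainder exceeds $\eta$ at some state. By Lemma 4.3, this removes at most $2HRd_\eta$ rounds. In a remaining round $j$, all the costs $b_{i,h}^j$ are at most $H\eta$. Let $\beta=28RNHL\eta$. By (4), each function $W_\kappa$ of that round and step $h$ satisfies
$$\sum_{i<j}\mu_{i,h}(|W_\kappa|)\le7NHL\eta=\frac{\beta}{4R}.$$

Next discard every remaining round in which $\mu_{j,h}(|W_\kappa|)\ge\beta$ for some $h$ and $\kappa$. Applying Lemma 4.4 at each step shows that this removes at most $4HRd_\eta$ more rounds.

Since $N>6HRd_\eta$, some round $j$ is left. For this round, (5) gives $\mu_{j,h}(e_h^j)\le5HL\eta+HL\beta$ at every step. By Lemma 3.3(3),
$$J^*-J(\widehat\pi)\le7H\eta+5H^2L\eta+28RNH^3L^2\eta\le512RH^3N^3\eta\le\varepsilon .$$
The number of episodes follows from (3). ∎

## 5 Conclusion and Future Directions

Coverability and all-policy realizability suffice for polynomial sample complexity in the ordinary online protocol, even when only action effects are modeled. Several questions remain. The dependence on $\varepsilon$ in Theorem 2.2 is far from the $\varepsilon^{-2}$ rate available under completeness, and we do not know whether that rate is attainable here. For nonconvex classes, we do not know whether Theorem 2.3 holds with the eluder dimension of the class itself. It would also be useful to replace the exhaustive search by calls to a standard optimization oracle.

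## Appendix A: Proofs of Main Lemmas

### A.1 Proof of Lemma 3.1

The residual is a sum of at most $H+1$ terms, each bounded by one in absolute value.

Let $\pi=\pi_f$ and $X=Y+\sum_t m[f_t](s_t)$. The policies $\pi^{(h)}$ and $\pi^{(h-1)}$ induce the same law on the trajectory up to $s_h$, and both take $a_0$ after step $h$. Hence
$$\mathbb E_{\pi^{(h)}}X-\mathbb E_{\pi^{(h-1)}}X=\mu_h^\pi\Big(\Delta_h^0+\sum_{t>h}D_{h,t}m[f_t]\Big)=\mu_h^\pi(f_h-e_h^f).$$
Sum over $h$, using $\pi^{(0)}=\pi^0$ and $\pi^{(H)}=\pi$. We get
$$J(\pi)+\sum_t\mathbb E_\pi m[f_t](s_t)-v(f)=\sum_h\mu_h^\pi(f_h)-\sum_h\mu_h^\pi(e_h^f).$$
Since $\pi$ is greedy, $\mu_h^\pi(f_h)=\mathbb E_\pi m[f_h](s_h)$. These terms cancel, which proves the identity. ∎

### A.2 Proof of Lemma 3.2

**Part 1.** Let $m_t^*=\max_a\Delta_t^*(\cdot,a)=V_t^*-Q_t^*(\cdot,a_0)$. With all values at step $H+1$ equal to zero,
$$(V_t^*-V_t^0)(s)=m_t^*(s)+\mathbb E\big[(V_{t+1}^*-V_{t+1}^0)(s_{t+1})\mid s_t=s,\ a_t=a_0\big].$$
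Unrolling this recursion gives $(V_t^*-V_t^0)(s)=\mathbb E_{\pi^0}[\sum_{t'\ge t}m_{t'}^*(s_{t'})\mid s_t=s]$. Therefore
$$J^*=J(\pi^0)+\mathbb E_{\pi^0}\sum_t m_t^*(s_t),\qquad\Delta_h^*=\Delta_h^0+\sum_{t>h}D_{h,t}m_t^* .$$
Each $m[f_t^*]$ is within $\zeta$ of $m_t^*$. It follows that $|v(f^*)-J^*|\le H\zeta$ and $|e_h^{f^*}|\le\zeta+2(H-1)\zeta$.

**Part 2.** Let $g'=(g-\zeta)_+$. Then
$$0\le g'(s)\le\max_a|\Delta_t^*(s,a)|\le V_t^*(s)-\min_aQ_t^*(s,a).$$
So at each state there is a mixture $\sigma(s)$ of a best and a worst action whose mean $Q_t^*$-value is $V_t^*(s)-g'(s)$.

Let $\pi'$ take $a_0$ before step $t$ and follow $\pi^*$ from step $t$ on. Let $\pi''$ be the same policy with $\sigma$ used at step $t$. Then $V_t^{\pi'}-V_t^{\pi''}=g'$, so
$$\Delta_h^{\pi'}-\Delta_h^{\pi''}=D_{h,t}g' .$$
By Assumption 2.1, this function is within $2\zeta$ of a member of $\mathcal G_h$. Finally, $0\le g-g'\le\zeta$ implies $|D_{h,t}(g-g')|\le\zeta$. ∎

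### A.3 Proof of Lemma 3.3

Consider the following empirical means:

- the mean of $\psi(x)(2\xi Z-u(x))$ in each experiment, for every test $\psi$, outcome $Z$ and $u\in\mathcal G_h$;
- the means of $Y$ and of each $m[u](s_t)$ with $u\in\mathcal F_t$, in the episodes of $\pi^0$;
- the $N$ recorded mean returns.

The first group has at most $2NH^2F^{2HL+L+4}\le2NH^2F^{4HL}$ members, and the other two together have no more than that.

Given the past, each mean is an average of $n$ independent, identically distributed variables in $[-4,4]$. By Hoeffding's inequality, it differs from its conditional expectation by more than $\eta$ with probability at most $2e^{-n\eta^2/32}$. By a union bound, all deviations are at most $\eta$ with probability at least $1-\delta$. Assume this event.

By (2), the expectations in the first group are $\mu_{i,h}(\psi\,(c_Z-u))$. This proves part 2. It also shows that any $u\in\mathcal G_h$ within $\eta$ of $c_Z$ fits $Z$ in every round.

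For part 1, condition (P1) holds for $f^*$ by Lemma 3.2(2). In (P2), the pieces are nonnegative and sum to $m[f_t^*]$, so each is at most $w[f_t^*]$. Choose $u_{t,l}$ within $3\zeta$ of $D_{h,t}g_{t,l}$, and choose $u_Y$ within $\zeta$ of $\Delta_h^0$. These are fits. By linearity of $D_{h,t}$ and Lemma 3.2(1),
$$\Big|f_h^*-u_Y-\sum_{t,l}u_{t,l}\Big|\le2H\zeta+\zeta+3(H-1)L\zeta\le4HL\zeta\le HL\eta .$$

For part 3, note that $|\widehat v-v|\le(H+1)\eta$ on $\mathcal F$ and $\widehat v(f^j)\ge\widehat v(f^*)$. Thus
$$J^*\le v(f^j)+2(H+1)\eta+H\zeta .$$
Also $J(\widehat\pi)\ge J(\pi_j)-2\eta$. The error terms add up to at most $7H\eta$, and Lemma 3.1 completes the proof. ∎

### A.4 Proof of Lemma 3.4

Fix $j$ and $h$. Write $\mu_i=\mu_{i,h}$ and $b_i=b_{i,h}^j$.

**Step 1: decomposition.** For each $t>h$, list the functions $w[f_t^{j+1}],\dots,w[f_t^N]$ four times each. Call this list $w_1,\dots,w_p$, where $p=4(N-j)<L$. Define
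$$g_{t,l}=\min\Big\{w_l,\ \big(m[f_t^j]-w_1-\dots-w_{l-1}\big)_+\Big\},\qquad l\in[p].$$
For $w\ge0$ we have $z_+=\min\{w,z_+\}+(z-w)_+$. Applying this identity $p$ times gives
$$m[f_t^j]=\sum_{l=1}^p g_{t,l}+\rho_t^j .$$
The right side has at most $L$ terms, and all of them lie in $\mathcal T_t$.

Let $\kappa$ index the outcomes $Y$, $g_{t,l}(s_t)$ and $\rho_t^j(s_t)$, and write $c_\kappa$ for the corresponding functions $c_Z$. There are at most $1+(H-1)L\le HL-1$ indices. By linearity,
$$e_h^j=f_h^j-\sum_\kappa c_\kappa .$$

**Step 2: fits from round $j$.** Apply (P2) to $f^j$ with this decomposition. Together with Lemma 3.3(2), it gives functions $u_\kappa\in\mathcal G_h$ such that
$$\Big|f_h^j-\sum_\kappa u_\kappa\Big|\le HL\eta,\qquad\big|\mu_i(\psi\,(c_\kappa-u_\kappa))\big|\le3\eta\quad\text{for all }i<j,\ \psi\in\Psi_h. \tag{6}$$

**Step 3: fits from later rounds.** Define $u_\kappa'\in\mathcal G_h$ as follows.

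- For the outcome $Y$, take a member of $\mathcal F_h$ within $\zeta$ of $\Delta_h^0$.
- Each piece $g_{t,l}$ is at most $w[f_t^k]$ for some $k>j$. Take the fit that (P1) provides for $f^k$ in round $k$. Lemma 3.3(2) applies to this fit for all $i<k$, and so for all $i\le j$.
- For a remainder, take zero.

All tests are bounded by one. Therefore, for every $i\le j$ and every choice of tests $\psi_\kappa\in\Psi_h$,
$$\sum_\kappa\big|\mu_i(\psi_\kappa\,(c_\kappa-u_\kappa'))\big|\le3HL\eta+b_i . \tag{7}$$

**Step 4: old experiments.** Let $W_\kappa=u_\kappa-u_\kappa'$ and $\psi_\kappa=\operatorname{sign}(W_\kappa)$, which belongs to $\Psi_h$. Then
$$\mu_i(|W_\kappa|)=\mu_i(\psi_\kappa\,(u_\kappa-c_\kappa))+\mu_i(\psi_\kappa\,(c_\kappa-u_\kappa')).$$
For $i<j$, sum over $\kappa$ and use (6) and (7). This proves (4).

**Step 5: the experiment of round $j$.** Let $W=f_h^j-\sum_\kappa u_\kappa'$. This is a sum of at most $HL$ members of $\mathcal G_h$, so $\psi=\mathbf 1[|W|\le H+1]$ belongs to $\Psi_h$. Since $e_h^j=W-\sum_\kappa(c_\kappa-u_\kappa')$, inequality (7) with $i=j$ gives
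$$\mu_j(\psi\,e_h^j)\le\mu_j(\psi|W|)+3HL\eta+b_j .$$
By Lemma 3.1, $\mu_j((1-\psi)e_h^j)\le(H+1)\mu_j(1-\psi)$. Adding the two bounds yields
$$\mu_j(e_h^j)\le3HL\eta+b_j+\mu_j\big(\min\{H+1,|W|\}\big).$$
The first part of (6) gives $|W|\le HL\eta+\sum_\kappa|W_\kappa|$. This proves (5). ∎

### A.5 Proof of Lemma 4.1

Fix $t$. Let $M_j=\max_{j\le k\le N}m[f_t^k]$ and $M_{N+1}=0$. Since $w[u]\ge m[u]\ge0$,
$$\rho_t^j\le\big(m[f_t^j]-M_{j+1}\big)_+=M_j-M_{j+1}.$$
Hence $\sum_j\rho_t^j\le1$ at every state.

The remainders are nonnegative, so $|D_{h,t}\rho_t^j(s,a)|\le P_{h,t}\rho_t^j(s,a)+P_{h,t}\rho_t^j(s,a_0)$. Integrating against $\mu_{i,h}$ gives
$$b_{i,h}^j\le\sum_{t>h}\Big(\mathbb E_{\pi_i^{(h)}}\rho_t^j(s_t)+\mathbb E_{\pi_i^{(h-1)}}\rho_t^j(s_t)\Big).$$
For fixed $i$, summing over $j$ proves the first claim.

Both policies on the right belong to $\Pi$. Taking $i=j$ and using (1), we get
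$$\sum_j b_{j,h}^j\le2\sum_{t>h}\sum_s\Big(\max_{\pi\in\Pi}\mathbb P_\pi(s_t=s)\Big)\sum_j\rho_t^j(s)\le2HC . \qquad ∎$$

### A.6 Proof of Lemma 4.3

For each round $j$ in question, choose a state at which $\rho_t^j>\eta$. Let $x_j$ be this state paired with its greedy action under $f_t^j$. Then
$$f_t^j(x_j)>\eta+4\sum_{k>j}|f_t^k(x_j)| .$$
Group these rounds by the interval $(\gamma,2\gamma]$ that contains $f_t^j(x_j)$, where $\gamma=2^r\eta$ and $0\le r<R$.

Consider one group $I$. Each $j\in I$ satisfies $\sum_{k>j}|f_t^k(x_j)|<\gamma/2$. Exchanging the order of summation gives
$$\sum_{k\in I}\ \sum_{j\in I,\ j<k}|f_t^k(x_j)|\le|I|\gamma/2 .$$
So the inner sum is at most $\gamma$ for at least half of the indices $k\in I$.

Keep only those indices, which can only decrease the inner sums. The corresponding sums of squares are at most $\gamma^2$. We also have $f_t^k(x_k)>\gamma$ and $f_t^k\in\mathcal G_t-\mathcal G_t$. The kept points therefore form an eluder sequence for $\mathcal G_t$ at scale $\gamma\ge\eta$. Thus $|I|\le2d_\eta$, and there are at most $R$ groups. ∎

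## Appendix B: Auxiliary Lemmata

### B.1 Proof of Lemma 4.2

Let $\lambda_j=(\mu_j-\alpha\sum_{i<j}\mu_i)_+$, so that $\mu_j\le\lambda_j+\alpha\sum_{i<j}\mu_i$. It suffices to show that the measures $\lambda_j$ have total mass at most $C/\alpha$.

Fix a point $x$ at which some $\lambda_j$ is positive, and let $k$ be the last such index. Put $S=\sum_{i<k}\mu_i(x)$. Then $S<\mu_k(x)/\alpha$, and
$$\sum_j\lambda_j(x)\le S+\mu_k(x)-\alpha S\le\frac{\mu_k(x)}{\alpha}\le\frac{\max_j\mu_j(x)}{\alpha}.$$
Summing over $x$ proves the claim. ∎

### B.2 Proof of Lemma 4.4

Let $\gamma_r=2^{r-1}\beta$ for $0\le r<R$. Since $|W_j|\le4\le2\gamma_{R-1}$,
$$|W_j|\le\frac\beta2+\sum_r\gamma_r\,\mathbf 1[|W_j|>\gamma_r].$$
So each $j$ has a level $\gamma_r$ with $\gamma_r\,\mu_j(|W_j|>\gamma_r)\ge\beta/(2R)$. Let $I$ be a set of at least $p/R$ indices that share a level $\gamma$.

For $j\in I$, draw independent Poisson point processes $X_j$ with intensity measures $(2R\gamma/\beta)\mu_j$. Call $j$ *good* if both of the following events occur:

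1. $X_j$ contains a point $x_j$ with $|W_j(x_j)|>\gamma$.
2. $\sum_{i\in I,\ i<j}\sum_{x\in X_i}|W_j(x)|\le\gamma$.

The first event has probability at least $1-e^{-1}>1/2$. The sum in the second has mean at most $\gamma/2$, so by Markov's inequality that event has probability at least $1/2$. The two events are independent. Hence some realization has at least $|I|/4$ good indices.

In that realization, the points $x_j$ of the good indices form an eluder sequence for $\mathcal G_h$ at scale $\gamma\ge\eta$. Therefore $p/(4R)\le d_\eta$. ∎
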